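# Oracle Inequalities for Offline Reinforcement Learning That Scale with the Number of Greedy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Given nested value classes and $n$ offline transitions per step, the ModBE algorithm of Lee, Tucker, Nachum, Dai and Brunskill (2022) has regret $\tilde O(\sqrt{Cd/n})$. Here $C$ is the concentrability coefficient and $d$ is the log-size of the smallest Bellman-complete class. We show that this benchmark can be beaten. With the same inputs and a weaker completeness assumption, our algorithm keeps this guarantee. If the data come from a behavior policy, it also has regret $\tilde O(C^{3/2}\sqrt{p/n}+C^{5/2}d/n)$, where $p$ is the log-number of greedy policies of the smallest realizable class. The algorithm knows neither class, nor $C$, nor the behavior policy. For fixed horizon, we prove that the smaller of the two bounds is the minimax rate in all of $C,p,d,n$, up to logarithmic factors. We also prove that no such improvement is possible for general data distributions.

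## 1 Introduction

Model selection in offline reinforcement learning (RL) is difficult because a candidate cannot be validated by running it. Lee et al. (2022) showed that nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ allow a way around this. If some class is closed under the Bellman optimality operator, their algorithm ModBE matches the guarantee of Fitted Q-Iteration (FQI) on the first such class $\mathcal F_{k_*}$.

That guarantee pays for the whole value function, although the learner uses only its argmax. Suppose $f(x,a)=v(x)+A(x,a)$, with $v$ in a rich class and $A$ in a small one. There are then many functions but few greedy policies. We ask whether regret can be governed by the policies.

### 1.1 Contributions

**Theoretical Guarantees.** We answer this question with an algorithm called ModGP. The notation $\tilde O$ hides logarithms and powers of the horizon.

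**Theorem 1** (informal version of Theorems 2 and 4). *Let $d=\log|\mathcal F_{k_*}|$, and let $p$ be the log-number of greedy policies of the first realizable class. On data from a behavior policy, ModGP has regret*
$$\tilde O\Big(\min\Big\{1,\ \sqrt{\frac{Cd}{n}},\ \ C^{3/2}\sqrt{\frac pn}+C^{5/2}\,\frac dn\Big\}\Big).$$
*On general data it has regret $\tilde O(\min\{1,\sqrt{Cd/n}\})$. Both rates are minimax optimal.*

For example, if $C$ and $p$ are bounded and $d=\sqrt n$, the rate improves from $n^{-1/4}$ to $n^{-1/2}$. FQI on the complete class does incur the slower rate (Proposition 1).

The formal result does not require any class to be complete. Given a bound on $C$, we can also compete with an arbitrary hierarchy of possibly misspecified policy classes (Theorem 3).

**Technical Highlights.** The Bellman operator is affine on functions that share a greedy policy. One linear test can therefore compare two entire groups of such functions, and only the number of groups enters its threshold. Designing the test requires only *differences* of Bellman residuals, which can be learned to accuracy $d/n$. We never evaluate a policy.

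### 1.2 Additional Closely Related Work

The closest work is Lee et al. (2022), whose setting and one-sided generalization test we use. Farahmand and Szepesvári (2011), Xie and Jiang (2021) and van der Laan et al. (2026) give other selection rules for value functions. Xi and Xie (2026) settle the horizon dependence for one complete class in the discounted setting. Hu et al. (2021) obtain faster rates from a margin condition, which we do not assume. None of these replaces the complexity of the value class by that of its greedy policies.

Orthogonal policy learning does have policy complexity in its leading term (Athey and Wager, 2021; Foster and Syrgkanis, 2023). It relies on estimated propensities, whose analogues in MDPs are occupancy ratios (Kallus and Uehara, 2020). We assume no model for either.

We borrow several tools:

- a second class for Bellman backups (Antos et al., 2008; Chen and Jiang, 2019);
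- weighted temporal-difference tests (Xie and Jiang, 2020; Zanette and Wainwright, 2022);
- in-sample balancing weights (Kallus, 2018; Hirshberg and Wager, 2021; Wang et al., 2021);
- tests between convex hulls, due to Le Cam and Birgé (see Goldenshluger et al., 2015; Juditsky and Nemirovski, 2018);
- minimum-distance estimation (Yatracos, 1985) and the adaptation rule of Lepski (1990);
- the hidden subsets of Foster et al. (2022), in our lower bounds.

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The MDP has states $\mathcal X$, finitely many actions, horizon $H$, transition kernel $P$, deterministic rewards $r\in[0,1]$ and initial law $\rho$. Policies are Markov and may depend on the step. A policy $\pi$ has state-action law $P_h^\pi$ at step $h$, value $v(\pi)$, and regret $\mathrm{Reg}(\pi)=v(\pi^*)-v(\pi)$.

Let $V_f(x)=\max_af(x,a)$ and $Tf=r+PV_f$. For a sequence $q=(q_1,\dots,q_H)$ we set $q_{H+1}=0$. Its Bellman residual and temporal-difference error are
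$$b_h(q)=Tq_{h+1}-q_h,\qquad \xi_h(q)=r(x,a)+V_{q_{h+1}}(x')-q_h(x,a).$$
Its greedy policy is $\pi_q$, with ties broken in a fixed order.

### 2.1 Offline Reinforcement Learning

For each $h$ we observe $n\ge2$ transitions $(x,a,r,x')$ with $(x,a)\sim\mu_h$. All transitions are independent. The following is assumed throughout.

**Assumption 1.** $P_h^\pi\le C\mu_h$ for all $h$ and $\pi$.

The data are *logged* if $\mu_h=P_h^{\pi^b}$ for all $h$, for some unknown policy $\pi^b$. For $u=(u_h)$ and a deterministic policy $\pi$, define
$$\|u\|_*=\sup_\sigma\sum_h\mathbb E_{P_h^\sigma}|u_h|,\qquad \ell_q(\pi)=\sum_h\mathbb E_{x\sim\mu_h}\big[V_{q_h}(x)-q_h(x,\pi_h(x))\big],$$
where $\sigma$ ranges over policies. The next lemma is standard; Appendix B.1 gives the proof.

**Lemma 1.** *For every $q$,*
$$\mathrm{Reg}(\pi_q)\le2\|b(q)\|_*\le2\sqrt C\sum_h\|b_h(q)\|_{\mu_h}.$$
*If $b_h(q)=0$ $\mu_h$-a.e. for all $h$, then $\mathrm{Reg}(\pi)\le C\ell_q(\pi)$ for every deterministic $\pi$.*

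## 3 Model Selection Objectives

### 3.1 The Model Selection Problem

We are given finite nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of $[0,H]$-valued functions, and $\delta\le1/e$.

**Definition 1.** A class $\mathcal F$ is *realizable* if some $q^\circ\in\mathcal F^H$ has $b_h(q^\circ)=0$ $\mu_h$-a.e. for all $h$. A class $\mathcal F'$ *backs up* $\mathcal F$ if, for all $h$ and $f\in\mathcal F$, $Tf$ agrees $\mu_h$-a.e. with a member of $\mathcal F'$. A class is *complete* if it backs up itself.

Let $k_0$ index the first realizable class. Let $k_1$ be the first index at least $k_0$ whose class backs up $\mathcal F_{k_0}$.

Lee et al. assume that a complete class $\mathcal F_{k_*}$ exists and contains $0$. Backward induction then gives $k_0\le k_1\le k_*$. We assume only that $k_0$ and $k_1$ exist.

Put $\Pi_k=\{\pi_q:q\in\mathcal F_k^H\}$ and
$$d_k=\log|\mathcal F_k|+\log\frac{MH}\delta,\qquad p_k=\log|\Pi_k|+\log\frac{MH\log(3n)}\delta .$$
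In this notation, their main theorem with FQI as base algorithm gives
$$\mathrm{Reg}(\hat\pi)\lesssim\sqrt{CH^4d_{k_*}/n}.\tag{1}$$

*Remark.* Their statement has $H^3$, because their Lemma 1 omits a factor $\sqrt H$. To see this, take one state, two uniformly sampled actions with rewards $1$ and $0$, and $q\equiv0$ with ties broken toward the worse action. The regret is $H$, whereas that lemma gives $2\sqrt H$. Restoring the factor gives (1).

**Problem 1.** Retain (1), and obtain regret of order $\sqrt{p_{k_0}/n}+d_{k_1}/n$ whenever possible.

**Problem 2.** For arbitrary nested policy classes $\Pi_j$, replace $\sqrt{p_{k_0}/n}$ by the best trade-off between $\sqrt{p_j/n}$ and the approximation error $\min_{\pi\in\Pi_j}\ell_{Q^*}(\pi)$.

### 3.2 Limitations of Prior Approaches

**Evaluating the policies.** One might estimate $v(\pi)$ for every greedy policy and return the best. Our assumptions concern only the optimality operator, however, so the classes need not even contain $Q^\pi$ for suboptimal $\pi$.

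**Imitating FQI.** Knowing $k_*$ does not suffice either. The following is proved in Appendix C.

**Proposition 1.** *For integers $1\le D\le n$, there are a logged instance with $H=C=2$ and a complete, realizable class of size $2^D+1$ that induces at most four greedy policies, on which FQI has regret $\frac1{16}\sqrt{D/n}$ with probability at least $1-3e^{-D/512}$.*

## 4 ModGP Algorithm

Suppose first that there are only two greedy policies. Group the plausible functions by their greedy policy, and by how much they prefer it to the other one. Consider two groups.

If the convex hulls of their Bellman residuals are far apart, a single weighted average of temporal-difference errors rejects one whole group. If the hulls are close, then a mixture from one group has nearly the same residual as a mixture from the other. On logged data, these two mixtures must be close as functions. The groups then nearly agree about the two policies, and confusing them costs little.

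### 4.1 Full Algorithm

At each step, split the data into training and validation sets of size $m=\lfloor n/2\rfloor$, with empirical means $\hat{\mathbb E}_h$ and $\tilde{\mathbb E}_h$. Let $\hat\ell_q$ be $\ell_q$ with $\hat{\mathbb E}_h$ in place of $\mathbb E_{\mu_h}$, and let
$$\hat{\mathcal L}_h(g,f)=\hat{\mathbb E}_h\big(g(x,a)-r-V_f(x')\big)^2.$$

Let $\Gamma=\{2^i/m:0\le i\le\lceil\log_2(mH^2)\rceil\}$, and let $\lceil t\rceil_\Gamma$ be the least point of $\Gamma$ that is at least $t$. A *$j$-cell* is a set
$$\big\{q\in\mathcal F_M^H:\ \lceil\hat\ell_q(\pi)\rceil_\Gamma=\gamma,\ \ \lceil\hat\ell_q(\sigma)\rceil_\Gamma=\gamma'\big\},\qquad\pi,\sigma\in\Pi_j,\quad\gamma,\gamma'\in\Gamma .$$
There are at most $N_j=|\Pi_j|^2|\Gamma|^2$ of them. Set
$$e_k=\frac{6\log|\mathcal F_k|+\log(20MH/\delta)}m,\qquad L_j=\log\frac{20N_j^2M^3H}\delta .$$
For weights $w$ on the validation points, put
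$$\langle w,u\rangle=\sum_h\tilde{\mathbb E}_h[w_hu_h],\qquad\tau_j(w)=H\sqrt{\langle w,w\rangle L_j/m}.$$

**Algorithm 1: Model Selection via Greedy Policies (ModGP).**

1. *Screen.* Let $\mathcal V_k$ be the set of $q\in\mathcal F_k^H$ such that, for all $h$, $k'\ge k$ and $g\in\mathcal F_{k'}$,
$$\hat{\mathcal L}_h(q_h,q_{h+1})\le\hat{\mathcal L}_h(g,q_{h+1})+20H^2e_{k'}.$$
These sets increase with $k$.

2. *Estimate residual differences.* For each $k'$, each $q,q'\in\mathcal F_{k'}^H$ and each $h<H$, put $\Delta=V_{q_{h+1}}-V_{q'_{h+1}}$ and $\mathcal G=\mathcal F_{k'}-\mathcal F_{k'}$. Choose
$$\hat g_h\in\arg\min_{g\in\mathcal G}\ \max_{g_1,g_2\in\mathcal G}\Big|\hat{\mathbb E}_h\big[\operatorname{sign}(g_1-g_2)\cdot(g-\Delta(x'))\big]\Big| .$$
With $\hat g_H=0$, set $\hat u_h^{k'}(q,q')=\hat g_h-q_h+q_h'$.

3. *Design tests.* For each $j$, each $k\le k'$, and each pair of $j$-cells $A,B$ that meet $\mathcal V_k$, choose $w\in[-1,1]^{H\times m}$ to maximize
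$$\Phi(w)=\min_{q\in A\cap\mathcal V_k,\ q'\in B\cap\mathcal V_k}\langle w,\hat u^{k'}(q,q')\rangle-2\tau_j(w).$$
A sequence $q$ *passes* this test if $|\langle w,\xi(q)\rangle|\le\tau_j(w)$.

4. *Select.* A *survivor* is a member of $\mathcal V_M$ that passes every test. Let $\hat q$ be an *earliest* survivor, meaning one that lies in $\mathcal V_k$ for the least possible $k$. Return $\pi_{\hat q}$, or any policy if there is no survivor.

The weights depend on the validation set only through its pairs $(x,a)$. Each test is therefore valid for $q^\circ$, even if it was designed with the wrong classes.

### 4.2 Rate-Optimal Oracle Inequalities

**Theorem 2.** *Suppose $k_0$ and $k_1$ exist. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathrm{Reg}(\hat\pi)\lesssim\sqrt{\frac{CH^4d_{k_1}}n}.\tag{2}$$
*If the data are logged, then on the same event*
$$\mathrm{Reg}(\hat\pi)\lesssim\sqrt{\frac{C^3H^5p_{k_0}}n}+\frac{C^{5/2}H^4(p_{k_0}+d_{k_1})}n.\tag{3}$$

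Since $k_1\le k_*$, (2) implies (1). Its proof combines known arguments. The main new statement is (3). Because $\log|\Pi_{k_0}|\le H\log|\mathcal F_{k_1}|$, the last term of (3) is $\tilde O(C^{5/2}d_{k_1}/n)$.

#### 4.2.1 Robustness

Now let $\Pi_1\subseteq\dots\subseteq\Pi_M$ be arbitrary finite classes of deterministic policies, and use them to define the cells and the $p_j$. Suppose a valid constant $C$ is known. Define
$$\mathrm{pen}_j=\sqrt{\frac{CH^5L_j}m}+\frac{C^{3/2}H^4L_j}m,\qquad\mathrm{cost}(q)=\min_{j,\ \pi\in\Pi_j}\big\{CH\hat\ell_q(\pi)+\mathrm{pen}_j\big\}.$$
For $s\in2^{\mathbb Z}$, let $q^s$ be earliest among the survivors of cost at most $s$, and let $\pi^s$ attain its cost. In Step 4, return $\pi^s$ for the least $s$ such that $q^s$ exists and
$$\hat\ell_{q^{s'}}(\pi^s)\le5c_1s'\quad\text{for all }s'\in2^{\mathbb Z}\text{ with }s'\ge s.\tag{4}$$
Here $c_1$ is the absolute constant of Lemma 7.

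**Theorem 3.** *Suppose $k_0$ and $k_1$ exist and the data are logged. With probability at least $1-\delta$, this variant satisfies*
$$\mathrm{Reg}(\hat\pi)\lesssim\min_j\Big\{C^2H\min_{\pi\in\Pi_j}\ell_{Q^*}(\pi)+\sqrt{\frac{C^3H^5p_j}n}+\frac{C^{5/2}H^4(p_j+d_{k_1})}n\Big\}.$$

In particular, a small and badly misspecified value class can set the leading term, provided one of its greedy policies chooses optimal actions.

**Computational Complexity.** ModGP enumerates functions and policies. Unlike ModBE, it is not a reduction to regression, so the improvement is statistical only.

## 5 Lower Bounds

**Theorem 4.** *There are absolute constants $c,c_0>0$ such that the following holds for all $n$, $C\ge c_0$, $c_0\le p\le d$ and $d\ge c_0\log C$. All instances below have two actions and satisfy Assumption 1.*

*(i) There are classes $\mathcal F_1\subseteq\mathcal F_2$ with $\log|\Pi_1|\le p$ and $\log|\mathcal F_2|\le d$, and a family of logged instances with $H=7$ in which $\mathcal F_1$ is realizable and $\mathcal F_2$ is complete, such that every algorithm has, on some instance,*
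$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\min\Big\{1,\ \sqrt{\frac{Cd}n},\ \ C^{3/2}\sqrt{\frac pn}+C^{5/2}\,\frac dn\Big\}.$$

*(ii) If the data need not be logged, the lower bound $c\min\{1,\sqrt{Cd/n}\}$ holds with $H=4$ and a single complete, realizable class that has log-size at most $d$ and at most $16$ greedy policies.*

Thus both powers of $C$ in (3) are optimal, and the restriction to logged data cannot be dropped.

## 6 Discussion

On logged data, the smallest complete class is not the right benchmark for model selection. For fixed horizon, Theorems 2 and 4 identify the minimax rate up to logarithms. Four questions remain.

1. Can (3) be attained with a regression oracle?
2. What is its optimal dependence on $H$?
3. Does Theorem 3 need a bound on $C$?
4. Our lower bounds use independence across steps. Do complete trajectories allow smaller powers of $C$?

## A On the Optimality of the Rates

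We prove Theorem 4. Notation introduced here is local to this appendix. Put
$$K=\lfloor C/8\rfloor,\qquad D=\lfloor d/20\rfloor,\qquad\lambda=\min\{1,\sqrt{KD/n}\}.$$
For $c_0$ large, $K\ge8$ and $D\ge10\log K$.

### A.1 Two Ways to Hide Information

**Lemma 2.** *Suppose that under each $s\in[2^D]$, independent observations have densities $1+\phi_{l,s}$ relative to null laws that do not depend on $s$. Suppose that under the null, $\mathbb E\phi_{l,s}\phi_{l,\tilde s}=0$ for $s\ne\tilde s$. Then the uniform mixture over $s$ is within total variation*
$$\tfrac12\Big(2^{-D}\max_s\prod_l(1+\mathbb E\phi_{l,s}^2)\Big)^{1/2}$$
*of the null. For $K,D$ as above, this is at most $0.03$ whenever the products are at most $4Ke^{D/4}$.*

*Proof.* We have $1+\chi^2=4^{-D}\sum_{s,\tilde s}\prod_l(1+\mathbb E\phi_{l,s}\phi_{l,\tilde s})$, and the off-diagonal products equal $1$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

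**Erasing labels.** Some states will carry a label in $[N]$, where $N$ is a large multiple of $3K$. A label matters only through its membership in a uniformly random set $S$ of prescribed size.

Generate $S$ by applying a uniform permutation to a fixed set. Before the permutation, the at most $2n$ observed labels are distinct with probability tending to one as $N\to\infty$. In that case their images form a uniform tuple of distinct labels, independent of everything else. So, up to arbitrarily small total variation, the data can be simulated from the data with labels erased. We analyze the latter.

### A.2 The Construction

The actions are $\pm$, and ties go to $+$. The state $\mathsf{sink}$ is absorbing. The state $\mathsf{win}$ pays $1$ and moves to $\mathsf{sink}$. A *coin of bias $t$* moves to $\mathsf{win}$ with probability $t$ and to $\mathsf{sink}$ otherwise.

The behavior policy plays $+$ with probability $1/K$ at states called *skewed*, and is uniform elsewhere. Unspecified rewards are zero.

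The unknowns are $\theta\in\{\pm\}^I$, $s\in[2^D]$, and $S\subset[N]$ with $|S|=N/K$. They are independent and uniform. Below we choose $I$, and $\eta>0$ with $K\eta\le\lambda/8$. On $\{0,1,2\}$, define a law $\nu$ and a function $g$ by
$$\nu=\Big(\frac34,\ \frac{K-1}{4K},\ \frac1{4K}\Big),\qquad g=\Big(\frac\eta3,\ 2\eta,\ (K+2)\eta\Big).$$
Then $\mathbb E_\nu g=\eta$ and $\mathbb E_\nu g^2\le K\eta^2$.

- **Step 1.** The state is a uniform $i\in[I]$, and is skewed. Action $+$ pays $1$ and moves to $(i,y)$ with $y$ uniform in $S$. Action $-$ moves to $(i,y)$ with $y$ uniform outside $S$.
- **Step 2.** From $(i,y)$ we move to $(i,x)$ with $x\in\{0,1,2\}^{2^D}$. The coordinates are independent, and all but $x_s$ have law $\nu$. The law of $x_s$ is $(\frac34,0,\frac14)$ if $y\in S$, and $(\frac34,\frac14,0)$ otherwise.
- **Step 3.** At $(i,x)$ with action $a$, with probability $\frac12$ we flip a coin of bias $\frac12+2(\eta-g(x_s))\mathbf 1\{a\ne\theta_i\}$. Otherwise we move to the skewed state $z_i$ if $a=+$, and flip a fair coin if $a=-$.

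We use two endings. Each gives $z_i$ the optimal value $\frac12+2\theta_i\eta$.

**Ending I.** Let $I=\lfloor p/20\rfloor$ and $\eta=\frac1{12}\min\{\lambda/K,\sqrt{KI/n}\}$. At $z_i$, action $+$ flips a coin of bias $\frac12+2\theta_i\eta$, and action $-$ moves to $\mathsf{sink}$.

**Ending II.** Let $I=1$ and
$$\alpha=\lambda/5,\qquad\beta=\tfrac15\min\{1/K,\ K\sqrt{D/n}\},\qquad\eta=\alpha\beta/6.$$
Draw a further uniform index $s'\in[2^D]$, and a uniform subset $S'$ containing one third of $N$ new labels. Let $U(t)$ be the product law on $\{\pm1\}^{2^D}$ under which coordinate $s'$ has mean $t$ and the others have mean zero.

- **Step 4.** At $z$, action $+$ moves to a uniform label in $S'$. Action $-$ moves to a uniform label outside $S'$ with probability $\frac2{K-1}$, to a state $o$ with probability $\frac1{K-1}$, and otherwise to $\mathsf{sink}$.
- **Step 5.** A label in $S'$ moves to $(\mathsf A,u)$ with $u\sim U(\theta\beta/3)$. Any other label moves, with equal probabilities, to $(\mathsf A,u)$ with $u\sim U(-\theta\beta/3)$ or to $(\mathsf B,u)$ with $u\sim U(\theta\alpha)$. The state $o$ moves to $(\mathsf B,u)$ with $u\sim U(-\theta\alpha)$.
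- **Step 6.** At $(\mathsf A,u)$ we flip a coin of bias $\frac12+\alpha u_{s'}$. The state $(\mathsf B,u)$ is skewed. There, $+$ flips a coin of bias $\frac12+\beta u_{s'}$, and $-$ moves to $\mathsf{sink}$.

### A.3 Proof of Theorem 4(i)

**Coverage.** For any policy, the ratio of its state law to the logged state law is at most:

- $1$ at step 1, and $K$ at steps 2 and 3;
- $2$ at $z_i$;
- $2K$ on $S'$ and at the $\mathsf A$ states;
- $3$ at step-5 labels outside $S'$, at $o$, at the $\mathsf B$ states and at $\mathsf{sink}$;
- $4K$ at $\mathsf{win}$.

The action contributes a factor of at most $K$ at skewed states and $2$ elsewhere. So Assumption 1 holds with $8K\le C$.

**Completeness.** All our functions equal $1$ at $\mathsf{win}$ and $0$ at $\mathsf{sink}$. We list their possible restrictions to each step, and let $\mathcal F_2$ contain all combinations. Below, $t,t_i\in\{0,\pm\eta\}$.

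In Ending I, take $f(z_i,+)=\frac12+2t_i$ and $f(z_i,-)=0$.

In Ending II, take at step 6 the winning probabilities with $s'$ replaced by any $\tilde s$. At a label, their backup is $\frac12+\frac{\theta\alpha\beta}3\mathbf 1\{\tilde s=s'\}$ both on and off $S'$, because $\frac12(-\frac{\alpha\beta}3+\alpha\beta)=\frac{\alpha\beta}3$. So at step 5 it suffices to take $\frac12+2t$ on all labels and $\frac12-6t$ at $o$. At step 4, take $f(z,+)=\frac12+2t$ and $f(z,-)=(\frac32-2t)/(K-1)$.

In both endings $V_f(z_i)=\frac12+2t_i$. The backups at step 3 are therefore among the functions
$$f((i,x),a)=\tfrac12+(\eta-g(x_{\tilde s}))\mathbf 1\{a\ne\tilde\theta_i\}+t_i\mathbf 1\{a=+\},\qquad\tilde s\in[2^D],\ \tilde\theta\in\{\pm\}^I.$$
If $x_{\tilde s}\ne0$, then $\eta-g(x_{\tilde s})\le-\eta$, so the action $\tilde\theta_i$ attains the maximum. Hence $V_f$ depends on $x$ only through the event $x_{\tilde s}=0$, which has probability $\frac34$ from every label.

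It follows that the backups at steps 2 and 1 do not depend on $S$. They are determined by $(\tilde\theta_i,t_i)_{i\le I}$, and we include them all. Thus $\mathcal F_2$ is complete, and $|\mathcal F_2|\le6^{5I}4^D\le e^d$.

Let $\mathcal F_1\subseteq\mathcal F_2$ consist of the optimal action-value functions of the family. At step 3 these have $t_i=\theta_i\eta$, so action $\theta_i$ is better by exactly $g(x_s)>0$. Everywhere else the greedy action is $+$. Hence $|\Pi_1|\le2^{7I}\le e^p$.

**Reduction to testing.** Draw an extra vector $X$ from the product law $\nu^{\otimes2^D}$ conditioned on $X_s=2$. Then draw $\hat\theta_i\sim\hat\pi_3(\cdot\mid i,X)$. Playing $-$ at step 1 loses $1$. After $+$, the event $x_s=2$ has probability $\frac14$, and a wrong action there loses $(K+2)\eta$. Therefore
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\frac{K\eta}{4I}\sum_i\Pr(\hat\theta_i\ne\theta_i).\tag{5}$$

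**Indistinguishability.** Fix $\theta$ and erase labels. The data at steps 1 and 2 have a fixed law, because the two laws of $x_s$ average to $\nu$. The state law at step 4 is also fixed, because $\mathbb E_\nu g=\eta$. So $s$ affects only $X$ and the step-3 data.

Take as null the law with fair coins at step 3 and with $X$ unconditioned. A step-3 sample has $\phi_s=(\eta-g(x_s))\psi$, where $|\psi|\le4$ and $\psi$ depends only on $i$, the action and the next state. These functions are orthogonal, and $n\,\mathbb E\phi_s^2\le16nK\eta^2\le D/4$. The vector $X$ has $1+\phi_s=4K\mathbf 1\{X_s=2\}$. These $\phi_s$ are also orthogonal, and contribute a factor $4K$. By Lemma 2, this part of the observations is within $0.03$ of a law free of $\theta$.

In Ending I, flipping $\theta_i$ changes a step-4 sample by KL divergence at most
$$\frac1{4IK}\cdot\frac{16\eta^2}{1/4-4\eta^2}\le\frac{17\eta^2}{IK}.$$
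By data processing the same bound holds at step 5, and later steps are uninformative. Pinsker's inequality bounds the resulting total variation by $\sqrt{17/144}<0.35$.

In Ending II, the data at step 4 have a fixed law. At step 5, the tilts toward $\mathsf A$ cancel once labels are erased. At step 6, the logged $u$ is uniform at both $\mathsf A$ and $\mathsf B$, so the step-7 data also have a fixed law. Take $\alpha=\beta=0$ as null. Every perturbation is then $u_{s'}$ times a factor independent of $u$, and
$$\sum_l\mathbb E\phi_{l,s'}^2\le n\Big(\frac{3\alpha^2}K+\frac{2\beta^2}{K^2}\Big)\le\frac D4.$$
So this part too is within $0.03$ of a law free of $\theta$.

In either ending, for large $N$, flipping $\theta_i$ changes the joint law of the data and $X$ by total variation at most $\frac12$. Thus $\Pr(\hat\theta_i\ne\theta_i)\ge\frac14$, and (5) is at least $K\eta/16$. The two endings have
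$$K\eta=\tfrac1{12}\min\{\lambda,\ K^{3/2}\sqrt{I/n}\}\qquad\text{and}\qquad K\eta=\tfrac1{150}\min\{\lambda,\ K^{5/2}D/n\}.$$
Choosing the larger proves (i). ∎

### A.4 Proof of Theorem 4(ii)

Use Ending II alone, starting at $z$, with $\alpha=\lambda/5$, $\beta=1/5$ and $\eta=\alpha\beta/6$. Action $-$ at $z$ now pays $\frac12$ and moves to $\mathsf{sink}$. The class above, with $f(z,-)=\frac12$, is complete and realizable. It has two greedy maps, and so at most $2^4$ greedy policies.

Sample actions uniformly, and sample states as follows:

- $\mu_1$ is supported on $z$;
- $\mu_2$ spreads mass $1/K$ uniformly over the labels and puts the rest on $\mathsf{sink}$;
- $\mu_3$ does the same with the $\mathsf A$ states;
- $\mu_4$ is uniform on $\{\mathsf{win},\mathsf{sink}\}$.

The state $o$ and the $\mathsf B$ states are unreachable, so Assumption 1 holds with $8K$.

After erasing labels, Lemma 2 applies with $\sum_l\mathbb E\phi_{l,s'}^2\le5n\alpha^2/K\le D/4$. For large $N$, the two values of $\theta$ therefore give laws within total variation $\frac12$. The wrong action at $z$ loses $2\eta=\lambda/75$, and is played with probability at least $\frac14$. ∎

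## B Proofs of Theorems 2 and 3

Fix $q^\circ\in\mathcal F_{k_0}^H$ as in Definition 1. Write $\mathcal V=\mathcal V_{k_0}$, $\bar e=e_{k_1}$, $\mathcal G=\mathcal F_{k_1}-\mathcal F_{k_1}$, and
$$t_j=\bar e+L_j/m,\qquad\epsilon_j=\sqrt{CH^3L_j/m}+C^{3/2}H^3t_j.$$
Note that $C\ge1$, $\bar e\lesssim d_{k_1}/n$ and $L_j\lesssim p_j$.

### B.1 Deterministic Lemmas

*Proof of Lemma 1.* Telescoping gives, for every policy $\pi$,
$$v(\pi)=\mathbb E_\rho V_{q_1}+\sum_h\mathbb E_{P_h^\pi}b_h(q)-\sum_h\mathbb E_{P_h^\pi}\big[V_{q_h}(x)-q_h(x,a)\big].$$
The last sum is nonnegative and vanishes for $\pi_q$. This proves the first inequality. The second follows from Cauchy–Schwarz and Assumption 1. If the residuals vanish, then $\pi_q$ is optimal and the last sum equals $\mathrm{Reg}(\pi)$. That sum is at most $C\ell_q(\pi)$. ∎

**Lemma 3** (stability). *Suppose the data are logged. For bounded $q,q'$, let $u=b(q)-b(q')$ and $\Lambda_h(x)=\max_a|q_h(x,a)-q_h'(x,a)|$. Then*
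$$\mathbb E_{\mu_h}\Lambda_h\le\|u\|_*,\qquad\|\Lambda_h\|_{\mu_h}\le\sqrt C\sum_{l\ge h}\|u_l\|_{\mu_l}.$$

*Proof.* We have $|q_h-q'_h|\le|u_h|+P\Lambda_{h+1}$. Let $\sigma_h(x)$ attain the maximum defining $\Lambda_h(x)$. Iterating,
$$\Lambda_h(x)\le\sum_{l\ge h}\mathbb E_\sigma\big[|u_l(x_l,a_l)|\ \big|\ x_h=x\big].$$
Under the policy that follows $\pi^b$ before step $h$ and $\sigma$ from then on, $x_h$ has the state law of $\mu_h$. Taking expectations proves the first claim. The second follows from Minkowski's inequality, Jensen's inequality and Assumption 1 for that policy. ∎

### B.2 Concentration Inequalities

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. Let $Z_1,\dots,Z_m$ be independent, with average $\bar Z$, $|Z_i|\le R$ and $\frac1m\sum_i\mathbb EZ_i^2\le v$. With probability at least $1-2\exp(-mt)$,
$$|\bar Z-\mathbb E\bar Z|\le\sqrt{2vt}+Rt.\tag{6}$$
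If also $Z_i\ge0$, taking $v=R\,\mathbb E\bar Z$ gives
$$|\bar Z-\mathbb E\bar Z|\le\tfrac12\mathbb E\bar Z+2Rt.\tag{7}$$

Let $W$ be the set of sequences of functions $\omega=(\omega_h)$ with $|\omega_h|\le C$ and $\mathbb E_{\mu_h}|\omega_h|\le1$. It is convex and weakly compact in $\prod_hL^2(\mu_h)$. For $j$-cells $A,B$ that meet $\mathcal V$, define
$$\mathrm{val}(A,B)=\max_{\omega\in W}\ \min_{q\in A\cap\mathcal V,\ q'\in B\cap\mathcal V}\ \sum_h\mathbb E_{\mu_h}\big[\omega_h\,(b_h(q)-b_h(q'))\big].$$
For each such $(j,A,B)$, let $\omega$ denote a maximizer; it depends only on the training data. Let $w$ denote the algorithm's weights for $(j,k_0,k_1,A,B)$.

**Lemma 4.** *With probability at least $1-\delta$, the following hold. They do so for all $h$, all $(j,A,B)$ as above, all $g_1,g_2\in\mathcal G$, all $\Delta=V_f-V_{f'}$ with $f,f'\in\mathcal F_{k_0}$, and all $q,q'\in\mathcal F_{k_0}^H$, where $u=b(q)-b(q')$.*

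- **(E1)** *For all $k$ and $f,g\in\mathcal F_k$, with $f=0$ when $h=H$,*
$$\hat{\mathcal L}_h(g,f)-\hat{\mathcal L}_h(Tf,f)\ge\tfrac12\|g-Tf\|_{\mu_h}^2-20H^2e_k.$$
- **(E2)** *$q^\circ$ passes every test.*
- **(E3)** $\big|\hat{\mathbb E}_h[\operatorname{sign}(g_1-g_2)(\Delta(x')-P\Delta)]\big|\le\sqrt{2\bar e\,\mathbb E_{\mu_h}P(\Delta^2)}+2H\bar e$.
- **(E4)** $\mathbb E_{\mu_h}|g_1-g_2|\le2\hat{\mathbb E}_h|g_1-g_2|+8H\bar e$, *and* $\tilde{\mathbb E}_h|g_1-g_2|\le2\mathbb E_{\mu_h}|g_1-g_2|+4H\bar e$.
- **(E5)** $\tilde{\mathbb E}_hP(\Delta^2)\le2\mathbb E_{\mu_h}P(\Delta^2)+2H^2\bar e$.
- **(E6)** $\big|\tilde{\mathbb E}_h[w_h(\Delta(x')-P\Delta)]\big|\le\sqrt{2t_j\tilde{\mathbb E}_hP(\Delta^2)}+2Ht_j$.
- **(E7)** $\big|(\tilde{\mathbb E}_h-\mathbb E_{\mu_h})[\omega_hu_h]\big|\le C\|u_h\|_{\mu_h}\sqrt{2t_j}+2CHt_j$, *and* $\tilde{\mathbb E}_h|\omega_h|\le2+2Ct_j$.
- **(E8)** *For all $j$ and $\pi\in\Pi_j$,* $\ell_q(\pi)\le2\hat\ell_q(\pi)+4H^2t_j$ *and* $\hat\ell_q(\pi)\le2\ell_q(\pi)+2H^2t_j$.

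*Proof.* For (E1), the excess loss $Z$ satisfies $\mathbb EZ=\|g-Tf\|_{\mu_h}^2$, $|Z|\le4H^2$ and $\mathbb EZ^2\le16H^2\mathbb EZ$. Apply (6) with $t=e_k$, followed by the AM–GM inequality.

For (E2) and (E6), condition on the training data and on all validation pairs $(x,a)$. This fixes all weights, and the validation next states remain independent. Each $\xi_h(q^\circ)$ then has mean zero and lies in an interval of length $H$. By Hoeffding's inequality, $q^\circ$ fails a given test with probability at most $2\exp(-2L_j)$. There are at most $M^2N_j^2$ tests for each $j$. Under the same conditioning, (6) with $t=t_j$ gives (E6).

Item (E3) is (6), and (E4) and (E5) follow from (7), all with $t=\bar e$. For (E7), condition on the training data and apply (6) and (7) with $t=t_j$. For (E8), apply (7) with $t=t_j$ at each step and sum over steps.

Counting (E4) and (E7) twice, there are ten families of inequalities. Family (E1) has at most $H|\mathcal F_k|^2$ members for each $k$. Each family with $t=\bar e$ has at most $H|\mathcal F_{k_1}|^6$ members. Each family with $t=t_j$ has at most $H|\mathcal F_{k_1}|^4N_j^2$ members for each $j$, because the inequality at step $h$ involves at most four functions. By the definitions of $e_k$ and $L_j$, each family fails with probability at most $\delta/10$. ∎

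From now on we work on this event. We also discard the null event that an almost-everywhere identity from Definition 1 fails at a sample point.

**Lemma 5.** *The sequence $q^\circ$ is a survivor and lies in $\mathcal V$. Every $q\in\mathcal V$ satisfies $\|b_h(q)\|_{\mu_h}\le9H\sqrt{\bar e}$ for all $h$.*

*Proof.* Applying (E1) with $f=q^\circ_{h+1}$ for all $k\ge k_0$ shows that $q^\circ\in\mathcal V$. By (E2) it survives.

If $q\in\mathcal V$, then $Tq_{h+1}$ agrees a.e. with a member of $\mathcal F_{k_1}$; for $h=H$ that member is $q_H^\circ$. The screening inequality against this member, together with (E1), gives $\frac12\|b_h(q)\|_{\mu_h}^2\le40H^2\bar e$. ∎

### B.3 Proof of Theorem 2

The first lemma shows that two cells can both contain survivors only if their residual hulls are close.

**Lemma 6.** *Suppose the data are logged, and let $A,B$ be $j$-cells such that $A\cap\mathcal V$ and $B\cap\mathcal V$ each contain a survivor. Then there are distributions $\alpha$ on $A\cap\mathcal V$ and $\beta$ on $B\cap\mathcal V$ with*
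$$\big\|\mathbb E_{q\sim\alpha}b(q)-\mathbb E_{q\sim\beta}b(q)\big\|_*\lesssim\epsilon_j.$$

*Proof.* Put $\kappa=\sqrt CH^2t_j$. Let $\Phi$ be the objective for $(j,k_0,k_1,A,B)$, and write $\hat u=\hat u^{k_1}$.

*Step 1: residual differences are estimated accurately.* Fix $q,q'\in\mathcal V$. Let $u=b(q)-b(q')$ and $\Delta=V_{q_{h+1}}-V_{q'_{h+1}}$. On logged data, the next state at step $h$ has the state law of $\mu_{h+1}$. So Lemmas 5 and 3 give
$$\|u_h\|_{\mu_h}\le18H\sqrt{\bar e},\qquad\mathbb E_{\mu_h}P(\Delta^2)\le324\,CH^4\bar e.\tag{8}$$

For $h<H$, the function $P\Delta=Tq_{h+1}-Tq'_{h+1}$ agrees a.e. with some $g^*\in\mathcal G$. By (E3) and (8), the criterion in Step 2 of the algorithm is $O(\kappa)$ at $g^*$. It is therefore $O(\kappa)$ at the minimizer $\hat g_h$. Using the test function $\operatorname{sign}(\hat g_h-g^*)$ for both gives $\hat{\mathbb E}_h|\hat g_h-g^*|\lesssim\kappa$.

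Since $\hat u_h-u_h=\hat g_h-P\Delta$, (E4) yields
$$\tilde{\mathbb E}_h|\hat u_h(q,q')-u_h|\lesssim\kappa.\tag{9}$$
Also $\xi_h(q)-\xi_h(q')-u_h=\Delta(x')-P\Delta$. So (E5), (E6) and (8) give
$$\big|\tilde{\mathbb E}_h[w_h(\xi_h(q)-\xi_h(q')-u_h)]\big|\lesssim\kappa.\tag{10}$$
For $h=H$, the left sides of (9) and (10) vanish.

*Step 2: the best empirical margin is small.* Let $q\in A\cap\mathcal V$ and $q'\in B\cap\mathcal V$ be survivors. Both pass the test $w$, so $\langle w,\xi(q)-\xi(q')\rangle\le2\tau_j(w)$. By (9), (10) and $|w|\le1$,
$$\Phi(w)\le\langle w,\hat u(q,q')\rangle-2\tau_j(w)\lesssim H\kappa.\tag{11}$$

*Step 3: the population margin is small.* The values of $\omega/C$ at the validation points are feasible weights, so $\Phi(\omega/C)\le\Phi(w)$. By (8), (9) and (E7), every $q\in A\cap\mathcal V$ and $q'\in B\cap\mathcal V$ satisfy
$$\langle\omega,\hat u(q,q')\rangle\ge\mathrm{val}(A,B)-O(CH\kappa).$$
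Moreover, (E7) gives $\langle\omega,\omega\rangle\le CH(2+2Ct_j)$, so
$$\tau_j(\omega)\lesssim\sqrt{CH^3L_j/m}+CH^{3/2}t_j.$$
Since $\Phi$ is positively homogeneous, (11) now gives
$$\mathrm{val}(A,B)\le C\Phi(w)+2\tau_j(\omega)+O(CH\kappa)\lesssim\epsilon_j.$$

*Step 4: duality.* In $\mathrm{val}(A,B)$, the minimum over pairs equals the minimum over distributions on pairs. The payoff is bilinear and continuous on a product of compact convex sets. By the minimax theorem (Sion, 1958), the maximum and minimum may be exchanged.

Let $\alpha,\beta$ be the marginals of a minimizing distribution, and let $\bar u=\mathbb E_\alpha b-\mathbb E_\beta b$. Then $\sum_h\mathbb E_{\mu_h}[\omega'_h\bar u_h]\le\mathrm{val}(A,B)$ for all $\omega'\in W$. For every policy $\sigma$, the choice $\omega_h'=\operatorname{sign}(\bar u_h)\,dP_h^\sigma/d\mu_h$ lies in $W$. Hence $\|\bar u\|_*\le\mathrm{val}(A,B)$. ∎

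The second lemma turns closeness of the hulls into agreement about policies.

**Lemma 7.** *There is an absolute constant $c_1$ with the following property. On logged data, for all survivors $q,q'\in\mathcal V$ and all $\pi,\pi',\sigma\in\Pi_j$,*
$$\hat\ell_{q'}(\sigma)\le c_1\Big[\hat\ell_q(\sigma)+CH\big(\hat\ell_q(\pi)+\hat\ell_{q'}(\pi')\big)+H\epsilon_j\Big].$$

*Proof.* Let $A$ be the cell of $q$ for $(\pi,\sigma)$, and let $B$ be the cell of $q'$ for $(\pi',\sigma)$. Take $\alpha,\beta$ from Lemma 6, and let $\bar f,\bar f'$ be their means. Define the Jensen gaps
$$J_h=\mathbb E_{f\sim\alpha}V_{f_h}-V_{\bar f_h}\ge0,\qquad J=\sum_h\mathbb E_{\mu_h}J_h,$$
and define $J'$ in the same way from $\beta$.

For every deterministic policy $\varsigma$,
$$\mathbb E_\alpha\ell_f(\varsigma)=\ell_{\bar f}(\varsigma)+J,\qquad\mathbb E_\beta\ell_f(\varsigma)=\ell_{\bar f'}(\varsigma)+J'.\tag{12}$$
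In particular, $J\le\mathbb E_\alpha\ell_f(\pi)$ and $J'\le\mathbb E_\beta\ell_f(\pi')$.

Next, $\mathbb E_\alpha b_h(f)-b_h(\bar f)=PJ_{h+1}$. By Assumption 1, this sequence has $\|\cdot\|_*$ at most $CJ$. The same holds for $\beta$ with $J'$. Thus
$$\|b(\bar f)-b(\bar f')\|_*\lesssim\epsilon_j+C(J+J').$$
By Lemma 3, $|\ell_{\bar f}(\sigma)-\ell_{\bar f'}(\sigma)|\le2H\|b(\bar f)-b(\bar f')\|_*$. Together with (12), this gives
$$\mathbb E_\beta\ell_f(\sigma)\lesssim\mathbb E_\alpha\ell_f(\sigma)+CH\big(\mathbb E_\alpha\ell_f(\pi)+\mathbb E_\beta\ell_f(\pi')\big)+H\epsilon_j.\tag{13}$$

Finally, $\lceil t\rceil_\Gamma=\lceil t'\rceil_\Gamma$ implies $t\le2t'+1/m$. So by (E8), every $f\in A\cap\mathcal V$ satisfies
$$\ell_f(\varsigma)\lesssim\hat\ell_q(\varsigma)+H^2t_j\qquad\text{for }\varsigma\in\{\pi,\sigma\},$$
and every $f\in B\cap\mathcal V$ satisfies
$$\ell_f(\pi')\lesssim\hat\ell_{q'}(\pi')+H^2t_j,\qquad\hat\ell_{q'}(\sigma)\lesssim\ell_f(\sigma)+H^2t_j.$$
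Substitute these into (13) and use $CH^3t_j\le\epsilon_j$. ∎

*Proof of Theorem 2.* By Lemma 5, $\mathcal V$ contains a survivor, so the earliest survivor $\hat q$ lies in $\mathcal V$. Lemmas 1 and 5 give $\mathrm{Reg}(\hat\pi)\le18\sqrt{CH^4\bar e}$, which is (2).

Now suppose the data are logged. Both $\hat\pi$ and $\pi_{q^\circ}$ lie in $\Pi_{k_0}$. Apply Lemma 7 with
$$j=k_0,\qquad q=\hat q,\qquad q'=q^\circ,\qquad\pi=\sigma=\hat\pi,\qquad\pi'=\pi_{q^\circ}.$$
All three losses on the right side vanish, so $\hat\ell_{q^\circ}(\hat\pi)\le c_1H\epsilon_{k_0}$. By (E8) and Lemma 1,
$$\mathrm{Reg}(\hat\pi)\le C\ell_{q^\circ}(\hat\pi)\lesssim CH\epsilon_{k_0},$$
which is (3). ∎

### B.4 Proof of Theorem 3

Lemmas 4–7 do not use the fact that $\Pi_j$ consists of greedy policies. Put $R=C^{3/2}H^4\bar e$, so that $H\epsilon_j=\mathrm{pen}_j+R$.

Let $s\ge R$. Let $q,q'\in\mathcal V$ be survivors of cost at most $s$, and let $\sigma$ belong to a class whose penalty is at most $s$. Apply Lemma 7 with $\pi,\pi'$ attaining the two costs, and with $j$ the largest of the three class indices. This gives
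$$\hat\ell_{q'}(\sigma)\le c_1\big(\hat\ell_q(\sigma)+4s\big).\tag{14}$$

Let $s_*$ be the least element of $2^{\mathbb Z}$ that is at least $\mathrm{cost}(q^\circ)+R$. For $s'\ge s_*$, the survivor $q^\circ$ has cost at most $s'$. So $q^{s'}$ exists and lies in $\mathcal V$. Since $\hat\ell_{q^{s_*}}(\pi^{s_*})\le s_*$, inequality (14) at scale $s'$ shows that $s_*$ satisfies (4).

The selected scale is therefore at most $s_*$. Consequently $\hat\pi$ lies in a class of penalty at most $s_*$, and $\hat\ell_{q^{s_*}}(\hat\pi)\le5c_1s_*$.

Apply (14) with $q=q^{s_*}$, $q'=q^\circ$ and $\sigma=\hat\pi$, and then apply (E8). This gives $\ell_{q^\circ}(\hat\pi)\lesssim s_*$. By Lemma 1 and (E8),
$$\mathrm{Reg}(\hat\pi)\lesssim Cs_*\lesssim C\min_j\Big\{CH\min_{\pi\in\Pi_j}\ell_{q^\circ}(\pi)+H\epsilon_j\Big\}.$$
Lemma 3 applied to $q^\circ$ and $Q^*$ shows that $\ell_{q^\circ}=\ell_{Q^*}$, which completes the proof. ∎

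## C FQI Does Not Attain the New Rate

*Proof of Proposition 1.* Let $\gamma=\frac12\sqrt{D/n}$ and $\beta=\gamma/8$. The initial state $u$ is uniform on $\{\pm1\}^{2^D}$, and the behavior policy is uniform on $a\in\{\pm1\}$. Action $a$ flips a coin of bias $(1+\beta a)/2$, in the sense of Appendix A.2.

The class consists of
$$f_0=\frac{1+\beta a}2\qquad\text{and}\qquad f_s=\frac{1-\beta a+\gamma u_s}2,\quad s\in[2^D],$$
each equal to $1$ at $\mathsf{win}$ and $0$ at $\mathsf{sink}$. Every backup equals $f_0$, and there are two greedy maps. Each $f_s$ with $s\ge1$ plays $a=-1$ and has regret $\beta$.

Let $\zeta=1$ on a win and $\zeta=-1$ otherwise. Four times the empirical loss of $f_s$ minus that of $f_0$ equals
$$4\beta\,\hat{\mathbb E}[\zeta a]+\gamma^2-2\gamma\,\hat{\mathbb E}[\zeta u_s]-2\gamma\beta\,\hat{\mathbb E}[au_s].\tag{15}$$
By Hoeffding's inequality, $\hat{\mathbb E}[\zeta a]\le2\beta$ except with probability $e^{-D/512}$.

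The pairs $(u,\zeta)$ are uniform. Under the alternative density $1+\gamma\zeta u_s$, Hoeffding's inequality gives $\max_{\tilde s}\hat{\mathbb E}[\zeta u_{\tilde s}]\ge3\gamma/4$ except with probability $e^{-D/128}$. Since $n\gamma^2=D/4$, Lemma 2 transfers this event to the uniform law at a further cost of at most $e^{-D/5}$.

On both events, (15) is at most $\gamma^2(\frac18+1-\frac32+\frac14)<0$ for some $s$. FQI then does not select $f_0$ at the first step, and its regret is $\beta=\frac1{16}\sqrt{D/n}$. ∎
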